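\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\prob}{\operatorname{\mathbf{Pr}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\textsf{Opt}}
\newcommand{\rev}{\textsf{Rev}}
\newcommand{\upricing}{\textsf{Uprice}}
\newcommand{\low}{\textsf{LOW}}
\newcommand{\one}{\mathbf 1}

\title{How many prices does monopoly pricing with buyer search need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist shows $m$ items, one page at a time, to a unit-demand buyer with i.i.d.\ values. The buyer leaves as soon as a page fails to raise her utility by her search cost. Gravin and Tang proved that ``bait'' mechanisms with three distinct prices per page earn a constant fraction of the optimal revenue. We study how far this guarantee can be improved.

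For every $r\ge2$, the restriction to $r$ prices per page can cost a fraction of the revenue arbitrarily close to $1/r$. The approximation ratio of three-price bait mechanisms is therefore at least $3/2$. Moreover, the loss does not vanish as $r$ grows: for every large $m$ there is an instance whose optimum is $1.09$ times larger than the revenue of any mechanism with $c\log\log m$ prices per page, where $c>0$ is an absolute constant. The order $\log\log m$ is tight, since for every finitely supported distribution $\mathrm{poly}(1/\eps)\cdot\log\log m$ prices per page give a $1-\eps$ fraction of the optimum. Our lower bounds use irregular distributions and a page size that grows with $m$.
\end{abstract}

\section{Introduction}

When a monopolist sells several goods to one buyer, optimal prices can be complicated, and it is natural to ask how much revenue a few price levels can collect. A common pattern in static problems is that one or two levels give a constant fraction of the optimum, and that a number of levels depending only on $\eps$ gives a $1-\eps$ fraction. We ask whether this pattern survives when the buyer has to search through the menu.

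\paragraph{Model for Impatient Buyer.}
We use the model of Gravin and Tang~\cite{GT}. The seller splits the menu into pages of at most $k$ items. The buyer turns to the next page only if the current one has raised her best utility by at least $\Delta$. Gravin and Tang obtain a constant approximation with \emph{bait mechanisms}. Each page of the mechanisms they construct has at most two prices for cheap items, which keep the buyer browsing, and one price for expensive items, which earn the revenue. Their constant is large, and they ask for better guarantees.

One could try to improve their result by analyzing three prices more carefully, or by allowing a few more prices. We prove limits on both approaches. We also determine how the number of prices needed for near-optimal revenue grows with the number of items.

\subsection{Example}
\label{sec:example}

We first describe our main instance informally. Let $\Delta=1$ and let $\sigma>0$ be tiny. A page contains a group of \emph{anchor} items with a fairly high price, and $N$ groups of much cheaper \emph{helper} items, each group with its own price. The remaining slots hold very expensive items.

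The anchors almost always give the buyer a certain \emph{base} utility. Occasionally they give one of $N$ higher utilities, the \emph{spikes}, and very rarely a still higher one, the \emph{trap}. Helper group $i$ usually gives a utility called the \emph{decoy}. It gives at least a slightly lower utility, \emph{cover} $i$, with much greater certainty. Table~\ref{tab:example} shows how two consecutive pages fit together.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Best utility on page $t$ & Reply on page $t+1$ & The buyer\\
\hline
base $a$, or decoy $a+1.5$ & base $a+2.5$ & continues\\
spike $i$: $a+3-i\sigma$ & cover $i$: $a+4-i\sigma$ & continues\\
trap: $a+4+\sigma/2$ & decoy $a+4$ & stops and buys an anchor\\
\hline
\end{tabular}
\caption{Two consecutive pages of a mechanism with many prices.}
\label{tab:example}
\end{table}

Suppose that the seller drops group $i$. He can answer spike $i$ with a group $j<i$, but its cover is less reliable, so he needs many more items in it. This raises the chance that the buyer likes a cheap item very much and leaves with it. He can instead discount a group $j>i$, but then its decoy rises above the trap. A buyer who has seen the trap still stops, and now she buys a cheap item. Finally, he can increase the utility faster from page to page, but then his prices fall faster. We tune the instance so that these costs cancel the entire benefit of showing many pages.

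\subsection{Related Work}

The closest work is~\cite{GT}. Besides the constant approximation, it observes that one price per page can lose an unbounded factor. We know of no earlier lower bound in this model for three or more prices per page.

Hart and Nisan~\cite{HN} proposed menu size as a measure of complexity. For static unit-demand pricing, constant approximations were given in~\cite{CHK,CHMS}. Cai and Daskalakis~\cite{CD} count distinct prices, as we do. They obtain a $1-\eps$ fraction of the optimal item-pricing revenue with a number of prices that depends only on $\eps$ for independent values with monotone hazard rate, and with polylogarithmically many prices for regular values. D\"utting, Fischer and Klimm~\cite{DFK} give tight gaps between a single price and sequential prices for i.i.d.\ buyers. Recent papers study few prices in markets with many buyers~\cite{Huang,JL}, and pricing for a buyer who solves a Pandora's box problem~\cite{CCDH}. The buyers in these papers do not follow the stopping rule considered here.

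\subsection{Our Results and Techniques}

Let $\opt_r$ be the best revenue with at most $r$ distinct prices on each page. Different pages may use different prices.
\begin{itemize}
\item For every $r\ge2$ and $\eps>0$, some instance has $\opt_r\le(1-1/r+\eps)\opt$ (Theorem~\ref{thm:bait}).
\item For every large $m$, some instance has $\opt\ge1.09\cdot\opt_r$ for all $r\le c\log\log m$ (Theorem~\ref{thm:main}). On this instance, such mechanisms do asymptotically no better than one page with one price.
\item For every finitely supported distribution, $r=\mathrm{poly}(1/\eps)\log\log m$ gives $\opt_r\ge(1-\eps)\opt$ (Theorem~\ref{thm:upper}).
\end{itemize}
Thus, for each fixed $0<\eps\le0.08$, the worst-case number of prices per page needed for a $1-\eps$ fraction of the optimum is $\Theta(\log\log m)$.

\paragraph{Techniques.}
The lower bounds place many gadgets at widely separated probability scales of one distribution, so that a price can make use of only one gadget. Gravin and Tang noticed that an expensive item may end the search without being bought. The trap and the decoy turn this effect into an obstruction.

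The upper bound builds on two further ideas from~\cite{GT}: locating utilities by their medians, and applying convexity to logarithms of distribution functions. We replace each page by a random page with few prices, preserving the law of its best offer multiplicatively outside a lower tail. We then show that either the lower tails matter little, or a random discount ends the search profitably.

\section{Preliminaries}
\label{sec:prelim}

There are $m$ items with i.i.d.\ values from a distribution with finite support in $[0,\infty)$. A mechanism is a sequence of pages, each with at most $k\le m$ items at nonnegative prices, followed by empty pages. No item is shown twice. Let $u_t$ be the largest value minus price on page $t$, with $u_0=0$ and $u_t=-\infty$ for an empty page. The buyer stops at the first page $\tau$ with $u_\tau<u_{\tau-1}+\Delta$, where $\Delta>0$. She takes the best offer she has seen if its utility is nonnegative, breaking ties toward higher prices. Her final utility is $u^*\ge0$. We write $\opt$ for the supremum of the expected revenue, and $\upricing(k)$ for the best revenue of one page with one price.

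The rest of this section prepares the two lower bounds. They have a parameter $N\to\infty$, and all asymptotic estimates are uniform over mechanisms.

\paragraph{Poisson Values.}
Let $\mu$ be a finite measure on finitely many positive numbers. The value of an item is the top point of a Poisson process with intensity $\mu$, or $0$ if there is no point. We treat the value $0$ as $-\infty$, which changes neither $\tau$ nor the payment. If page $t$ has prices $p_i$, then $u_t$ is the top point of a Poisson process with intensity $\Lambda_t=\sum_i\mu(\cdot+p_i)$. Hence
\[
\prob[u_t<y]=e^{-\Lambda_t[y,\infty)}.
\]

\paragraph{Gadgets.}
Both instances use integers $T\ge e^N$ and $1/\theta$, and finite measures $G_1,\dots,G_{N+1}$ called \emph{gadgets}. Gadget $G_j$ has a main atom of integer mass $L_j$ in $[-1,0]$, and $G_1,\dots,G_N$ are supported on $[-1,1]$. We choose locations with $b_{j+1}\ge b_j+10N$ and set
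\[
K_1=1,\qquad K_{j+1}=\frac{K_jL_{j+1}}{\theta},\qquad
\mu=\sum_{j=1}^{N+1}\frac{G_j(\cdot-b_j)}{K_j}+\Big(\text{an atom of mass }\frac{J}{kV}\text{ at }V=T^4\Big).
\]
Here $J\le N$. We call $V$ the \emph{jackpot}. Jackpots earn at most $J$ in expectation for each page seen. The largest other value is denoted by $H$, and it will be $(1+o(1))T$.

A group of $n$ items at price $p$ contributes to $\Lambda_t$ a \emph{copy} of every $G_j$, with \emph{position} $b_j-p$ and \emph{weight} $n/K_j$. Two properties follow directly.
\begin{description}
\item[(P1)] One price creates at most one copy with position in a given interval of length $3N$.
\item[(P2)] For $j\le N$, a copy of $G_j$ with position $y$ and weight $x$ is accompanied by the main atom of a copy of $G_{j+1}$. This atom has mass $x\theta$ and lies at or above $y+10N-1$.
\end{description}

\paragraph{Windows.}
We divide the pages of a mechanism into consecutive \emph{windows} of $N$ pages, and number the pages of a given window $1,\dots,N$. Let $S_\omega$ be the probability that the buyer enters window $\omega$, and $S'_\omega$ the probability that she continues past it. Then $\sum_\omega(S_\omega-S'_\omega)\le1$.

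\begin{definition}
A window is \emph{calm} if, with probability at least $1-N^2/T$, we have $u_1\ge0$ and $u_{t+1}\ge u_t+\Delta$ for all $1\le t<N$. For a calm window, let $\beta_t$ be the largest $y$ with $\Lambda_t[y,\infty)\ge1/N$, and let $g_\omega=\min\{\beta_{N-1}-\beta_1,\,3N\}$. A calm window is \emph{slow} if $g_\omega<3N$.
\end{definition}

We have $0\le\beta_t\le H$ and $\prob[u_t>\beta_t]\le1/N$. A buyer who enters a window that is not calm stops in it with probability at least $N^2/T$. She therefore sees at most $T/N$ pages of such windows in expectation.

\begin{lemma}
\label{lem:calm}
The following hold in a calm window.
\begin{enumerate}
\item[(a)] If $t<N$ and $\Lambda_t[y,\infty)\ge q$ with $q\le1$, then $\Lambda_{t+1}[y+\Delta,\infty)\ge\ln\frac{qT}{2N^2}$. In particular, $\Lambda_{t+1}[\beta_t+\Delta,\infty)\ge(1-o(1))\ln T$ and $\beta_{t+1}\ge\beta_t+\Delta$.
\item[(b)] For $t\le N-2$, we have $\Lambda_t(\beta_{N-1},\infty)\le3N^2/T$.
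\item[(c)] If the window is slow and $t\le N-2$, the copies of $G_1,\dots,G_N$ on page $t$ with positions at least $\beta_1-1$ have total weight at most $3N^2/(\theta T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The events $u_t\ge y$ and $u_{t+1}<y+\Delta$ are independent. The first has probability at least $q/2$, and their intersection has probability at most $N^2/T$. This proves (a). In the same way, $\prob[u_t>\beta_{N-1}]\cdot\prob[u_{t+1}\le\beta_{t+1}]\le N^2/T$, which gives (b). Part (c) follows from (b) and (P2).
\end{proof}

\begin{lemma}
\label{lem:budget}
$\E[\min\{u^*,H\}]\ge(1-o(1))\sum_{\omega\text{ calm}}S_\omega g_\omega-3N$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:calm}(a), with probability at least $S'_\omega-o(1)S_\omega$ the buyer passes the calm window $\omega$ with $u_1\le\beta_1$ and $u_N\ge\beta_{N-1}$. The intervals $[\beta_1,\beta_{N-1}]$ of the windows where this happens are disjoint and lie in $[0,\min\{u^*,H\}]$. Take the expectation of their total length, and use $\sum_\omega(S_\omega-S'_\omega)g_\omega\le3N$.
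\end{proof}

\section{Lower Bound for Bait Mechanisms}

\begin{theorem}
\label{thm:bait}
For every integer $r\ge2$ and every $\eps>0$, there is an instance with $\opt_r\le(1-\frac1r+\eps)\cdot\opt$.
\end{theorem}

Set
\[
\Delta=\frac1N,\quad L_j=N^{5(N+j)},\quad T=\lceil e^{L_N/2}\rceil,\quad q_i=\frac{e^{L_i/4}}{T},\quad\theta=\frac1{N^2T},\quad b_j=T+10Nj.
\]
For $j\le N$, gadget $G_j$ has a \emph{cover} of mass $L_j$ at $-j/N$. It also has, for every $i\in[N]$, a \emph{spike} of mass $q_i$ at $1-i/N$. Gadget $G_{N+1}$ is a single atom of mass $L_{N+1}$ at $0$. Let $k=N^2K_N$, $m=kT$ and $J=N$.

\begin{claim}
$\opt\ge(1-o(1))NT$.
\end{claim}
\begin{proof}
Use $\lfloor T/(1+\Delta)\rfloor$ pages. For each $j\le N$, page $t$ has $K_j$ bait items at price $b_j-(1+\Delta)t$. These create a copy of $G_j$ of weight $1$ at position $(1+\Delta)t$. The other $(1-o(1))k$ items cost $V-2T$.

Consider the baits alone. Over all pages, the following events have total probability $o(1)$:
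\begin{itemize}
\item a bait draws a value above its intended gadget, which has probability $O(TN\theta)$;
\item cover $N$ has no point on some page, which has probability at most $Te^{-L_N}$;
\item spike $i$ has a point on some page and cover $i$ has none on the next, which has probability at most $TN\sum_iq_ie^{-L_i}$.
\end{itemize}
Cover $N$ lies at least $\Delta$ above all covers of the previous page, and cover $i$ lies $\Delta$ above spike $i$ of the previous page. So outside these events the baits lead the buyer through all pages. Independently, with probability $(1-o(1))NT/V$, some item priced at $V-2T$ has value $V$. Its utility is $2T>H$, so she buys such an item.
\end{proof}

Now fix a mechanism with at most $r$ prices per page. Call a page \emph{active} if it has a price above $2T$, and let $c_\omega$ be the number of active pages in window $\omega$.

\begin{claim}
\label{cl:active}
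Every calm window has $g_\omega\ge N-4$ and $g_\omega\ge\big(\frac r{r-1}-\frac1N\big)(c_\omega-4)$.
\end{claim}
\begin{proof}
We may assume that the window is slow. Let $2\le t\le N-2$. By Lemma~\ref{lem:calm}(c), the copies of $G_1,\dots,G_N$ that meet $[\beta_1,\infty)$ have total weight at most $3N^4$. The copies of $G_{N+1}$ have total mass at most $N^2\theta$. Hence all but $o(1)$ of the mass of $\Lambda_t$ on $[\beta_1,\infty)$ comes from covers.

Let $s_t$ be the largest $y$ such that the copies of $G_1,\dots,G_N$ with positions at least $y$ have total weight at least $1/L_N$. Lemma~\ref{lem:calm}(a) gives $s_t\ge\beta_{t-1}$. Applied to the spikes of these copies, it also gives
\begin{equation}
\label{eq:coverA}
\Lambda_{t+1}[s_t+1-i/N,\infty)\ge L_i/4-\ln(2N^2L_N)\ge L_i/5\qquad\text{for all }i\in[N].
\end{equation}
In particular, $s_t\le\beta_{t+1}$.

Let $t\le N-3$. Covers with index below $i$ contribute at most $3N^4L_{i-1}=o(L_i)$ to \eqref{eq:coverA}. Covers of copies positioned above $s_{t+1}$ contribute at most $1$. So for some $j(i)\ge i$, page $t+1$ has a copy of $G_{j(i)}$ whose position $y$ satisfies
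\[
s_t+1+\frac{j(i)-i}{N}\le y\le s_{t+1}.
\]
Thus $s_{t+1}\ge s_t+1$. All these positions lie in $[\beta_1,\beta_{N-1}]$, while a price above $2T$ creates only negative positions. If page $t+1$ is active, (P1) shows that $j(\cdot)$ takes at most $r-1$ values. One value is then taken at least $N/(r-1)$ times, so $j(i)-i\ge N/(r-1)-1$ for some $i$. Therefore $s_{t+1}-s_t\ge\frac r{r-1}-\frac1N$. We finish by summing over $2\le t\le N-3$ and using $g_\omega\ge s_{N-2}-s_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bait}]
Lemma~\ref{lem:budget} and Claim~\ref{cl:active} give $\sum S_\omega=O(T/N)$ and $\sum S_\omega c_\omega\le(1-\frac1r+o(1))T$, where the sums run over calm windows. The other windows add at most $T/N$ pages. A payment above $2T$ requires a jackpot on an active page. Hence the revenue is at most $2T+(1-\frac1r+o(1))NT$.
\end{proof}

The proof uses only that an active page has at most $r-1$ prices in $[0,2T]$. The bound $3/2$ therefore holds for two bait prices together with any number of prices above $2T$.

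\section{Lower Bound for Many Prices}

\begin{theorem}
\label{thm:main}
There is a constant $c>0$ such that, for every large enough $m$, some instance with $m$ items satisfies
\[
\opt\ge1.09\cdot\opt_r\quad\text{and}\quad\opt_r\le(1+o(1))\cdot\upricing(k)\qquad\text{for all }r\le c\log\log m.
\]
\end{theorem}

We formalize Section~\ref{sec:example}. Let $\Delta=1$, $\rho=10^5$ and $\sigma=1/N^2$. For $i\in[N]$, set
\[
L_i=\rho^{3N+i},\quad L_{N+1}=\rho^{5N}+N,\quad T=\lceil\exp(\rho^{5N})\rceil,\quad q_i=\frac{e^{L_i/4}}T,\quad\theta=\frac1{1000NT}.
\]
\begin{description}
\item[Helpers.] For $j\le N$, gadget $G_j$ has a \emph{cover} of mass $L_j$ at $-j\sigma$ and a \emph{decoy} of mass $\rho^{2N}$ at $0$. Its location is $b_j=2T/3+10Nj$. We call the resulting values \emph{low}.
\item[Anchor.] Gadget $G_{N+1}$ has a \emph{base} of mass $L_{N+1}$ at $0$, a \emph{spike} of mass $q_i$ at $3-i\sigma$ for each $i\in[N]$, and a \emph{trap} of mass $3/T$ at $4+\sigma/2$. Its location is $b_{N+1}=T$.
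\end{description}
Let $k=N^2K_{N+1}$, $J=3$ and $m\ge kT$. On any page, the spikes, traps and jackpots have total mass $o(1)$. The price $T$ shows that $\upricing(k)\ge(1-o(1))T$.

\begin{claim}
\label{cl:optB}
$\opt\ge(1.091-o(1))T$.
\end{claim}
\begin{proof}
Let $n=\lfloor4T/15\rfloor$. On page $t\le n$, use $K_{N+1}$ items to place an anchor of weight $1$ at position $2.5t$. For each $j\le N$, use $K_j$ items to place helper $j$ with weight $1$ at position $2.5t+1.5$. All these prices are nonnegative. The other $(1-o(1))k$ items cost $V-2T$. Page $n+1$ has only an anchor of weight $1$, at position $2.5n+10$.

With probability $1-o(1)$, every base has a point, and every point of spike $i$ on a page $t<n$ is followed by a point of cover $i$. Indeed, the failure probability is at most $Te^{-L_{N+1}}+T\sum_iq_ie^{-L_i}$. By Table~\ref{tab:example}, the buyer then continues until a trap has a point or an item draws a value above its intended gadget. These events have probabilities $(3+o(1))/T$ and $(0.001+o(1))/T$ per page, and the probability of a jackpot is negligible. So she reaches page $sT$ with probability $e^{-\lambda s}+o(1)$, where $\lambda=3.001$.

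Each page up to $n$ that she reaches earns $3-o(1)$ from jackpots. After a trap on page $t<n$, with probability $1-o(1)$ the next page has no point above its decoys, and she pays $T-2.5t$. If neither of the two events ever occurs, she pays $T-2.5n-10$. With $s_0=4/15$, the revenue divided by $T$ is therefore, up to $o(1)$, at least
\begin{align*}
\int_0^{s_0}e^{-\lambda s}\big(3+3(1-2.5s)\big)\,ds+e^{-\lambda s_0}(1-2.5s_0)
&=1+\int_0^{s_0}e^{-\lambda s}\big(0.5-0.001(1-2.5s)\big)\,ds\\
&\ge1+0.499\cdot\frac{1-e^{-0.8}}{3.001}>1.091.\qedhere
\end{align*}
\end{proof}

Now fix a mechanism with at most $N/2$ prices per page. Let $\low$ be the event that the buyer purchases an item with a low value. A payment equals value minus utility, so
\begin{equation}
\label{eq:account}
\rev\le3\E[\tau]+H-\E[\min\{u^*,H\}]-\Big(\frac T3-10N^2\Big)\prob[\low].
\end{equation}
We will show that the last two terms cancel the first.

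\begin{lemma}
\label{lem:three}
In a slow window $\omega$, every $t$ with $2\le t\le N-3$ satisfies at least one of the following.
\begin{enumerate}
\item[(i)] $\beta_{t+2}\ge\beta_{t-1}+9-2/N$.
\item[(ii)] $\beta_{t+1}\ge\beta_{t-1}+6$.
\item[(iii)] $\beta_{t+1}\ge\beta_{t-1}+5-\sigma$, and $\prob[\low,\ \tau\in\{t+1,t+2\}]\ge\frac3T\big(S'_\omega-o(1)S_\omega\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
First consider any page $2\le t\le N-2$. By Lemma~\ref{lem:calm}(c), the helper copies that meet $[\beta_1,\infty)$ have total weight $O(N^3)$. Their mass is $o(\ln T)$, and the mass of their decoys is $o(L_1)$. By Lemma~\ref{lem:calm}(a), the anchors with positions at least $\beta_{t-1}+1$ must then have total weight at least $1-o(1)$.

Let $a_t$ be the largest $y$ such that the bases in $[y,\infty)$ have mass at least $1/N$. Then $a_t\ge\beta_{t-1}+1$. Applying Lemma~\ref{lem:calm}(a) to the spikes of these anchors, we get
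\begin{equation}
\label{eq:coverB}
\Lambda_{t+1}[a_t+4-i\sigma,\infty)\ge L_i/4-\ln(2N^3L_{N+1})\ge L_i/5\qquad\text{for all }i\in[N].
\end{equation}
In particular,
\begin{equation}
\label{eq:five}
\beta_{t+1}\ge a_t+4-\sigma\ge\beta_{t-1}+5-\sigma.
\end{equation}

Now let $t\le N-3$, and suppose that (i) and (ii) fail. We have $a_{t+1}<a_t+4-N\sigma$, since otherwise \eqref{eq:five} for $t+1$ would give (i). Thus, on page $t+1$, all but $o(1)$ of the mass in $[a_t+4-N\sigma,\infty)$ belongs to helpers. Put $y=a_t+4+\sigma$.

\emph{Case 1: the decoys of page $t+1$ in $[y,\infty)$ have mass at least $N$.}
With probability $1-o(1)$, the best item on page $t+1$ has a low value and
\[
y\le u_{t+1}\le\beta_{t+1}<\beta_{t-1}+6.
\]
On page $t$, the anchors with positions in $[\beta_{t-1}+1,a_t]$ have weight at least $1-o(1)$. Their traps lie in $[\beta_{t-1}+5,y)$. Also $\beta_t\le\beta_{t+1}-1<y$, so $\Lambda_t[y,\infty)<1/N$. It follows that
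\[
\prob[\beta_{t-1}+5\le u_t<y]\ge(3-o(1))/T.
\]
With probability at least $S'_\omega-S_\omega/N$, the buyer reaches page $t$ with $u_{t-1}\le\beta_{t-1}$. These three events are independent. When all occur, she passes page $t$ and finds $u_t<u_{t+1}<u_t+1$. She stops and buys the low item, which gives (iii).

\emph{Case 2: these decoys have mass less than $N$.}
The helper copies on page $t+1$ with positions at least $y$ have weight less than $N\rho^{-2N}$. Their covers have mass at most $N\rho^{2N}=o(L_1)$. Let $x_j$ be the total weight of the copies of $G_j$ on this page with positions in $[a_t+3,y)$. The cover of such a copy reaches $a_t+4-i\sigma$ only if $j\le i$. All other contributions to \eqref{eq:coverB} have been shown to be $o(L_1)$, so
\[
\sum_{j\le i}x_j\rho^{j-i}\ge\frac16\qquad\text{for all }i\in[N].
\]
By (P1), at least $N/2$ indices $i$ have $x_i=0$. Summing over them gives $\sum_{j<N}x_j\ge(\rho-1)N/12$. By (P2), low values then put mass at least $\theta(\rho-1)N/12\ge3/T$ above $\beta_{N-1}$. The total mass there is $o(1)$ by Lemma~\ref{lem:calm}(b).

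So with probability at least $(3-o(1))/T$, the best item on page $t+1$ has a low value and utility above $\beta_{N-1}$. Independently, with probability at least $S'_\omega-2S_\omega/N$, the buyer reaches page $t+1$, $u_t\le\beta_t$ and $u_{t+2}\le\beta_{t+2}$. She then stops at page $t+2$ and buys the low item. Again (iii) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In a slow window, start at $t=2$. Advance by $3$ if (i) holds and by $2$ otherwise, until $t>N-3$. Let $f\le N$ be the number of steps at which only (iii) holds. The increments of $\beta_{t-1}$ telescope to $g_\omega\ge3N-f-O(1)$. The $f$ events from (iii) involve different stopping times, so they are disjoint. Hence
\[
S_\omega g_\omega+\frac T3\prob[\low,\ \tau\in\omega]\ge(3-o(1))NS_\omega-N(S_\omega-S'_\omega).
\]
This also holds for calm windows that are not slow, because they have $g_\omega=3N$. Let $\Sigma=N\sum_{\omega\text{ calm}}S_\omega$. Summing over calm windows and applying Lemma~\ref{lem:budget} gives
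\[
\E[\min\{u^*,H\}]+\frac T3\prob[\low]\ge(3-o(1))\Sigma-O(N).
\]
In particular, $\Sigma=O(T)$. Since $\E[\tau]\le\Sigma+T/N$, inequality \eqref{eq:account} yields $\rev\le(1+o(1))T$. With Claim~\ref{cl:optB}, this proves both assertions for $r\le N/2$.

Finally, $\ln(kT)=O(N\rho^{5N})$. Given $m$, the largest $N$ with $kT\le m$ is therefore $\Omega(\log\log m)$.
\end{proof}

\section{Matching Upper Bound for General Distributions}

\begin{theorem}
\label{thm:upper}
For every $\eps\in(0,1)$ and $m\ge16$ there is $r\le\mathrm{poly}(1/\eps)\cdot\log\log m$ such that $\opt_r\ge(1-\eps)\opt$ on every instance with $m$ items and a finitely supported distribution.
\end{theorem}

The notation of the lower bounds is not used in this section. We scale so that $\opt=1$. We construct a random mechanism, which suffices because one of its realizations earns at least the average.

\paragraph{Offers.}
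Write each value as $g(\xi)$, where $g$ is nonincreasing and $\xi$ is exponential with mean $1$. An \emph{offer} is a pair $z=(p,\xi)$, and offers are ordered lexicographically by $(g(\xi)-p,\,p,\,-\xi)$. This refines the buyer's preference and removes atoms. Let $Z_t$ be the best offer on page $t$, with utility $u_t$ and price $P_t$. If the page is empty or this utility is negative, we reset $u_t=P_t=0$, which does not change the buyer's behavior. We also put $P_0=0$.

\begin{fact}[\cite{DFK}]
When one good is sold to $k$ i.i.d.\ buyers, sequential posted prices earn at most twice the revenue of the best single price.
\end{fact}

As in~\cite{GT}, it follows that every page has $\E[\max_ip_i\one_{v_i\ge p_i}]\le2\upricing(k)\le2$. Conditioning on $Z_t$ lying in a downward closed set $D$ keeps the values independent and makes them stochastically smaller. Hence
\begin{equation}
\label{eq:down}
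\E[P_t;\,Z_t\in D]\le2\prob[Z_t\in D].
\end{equation}

The next lemma is proved in Appendix~\ref{app:sparse}.

\begin{lemma}[Sparsification]
\label{lem:sparse}
Let $\delta>0$ be small enough and let $m\ge16$. For every nonempty page there is a random page of the same size that uses only $O(\delta^{-3}\log\log m)$ of its prices and has the following property. If $\nu$ and $\nu'$ are the laws of the best offer on the old and the new page, there are downward closed sets $D$ and $D^0$ with
\[
\nu(D)=\delta,\qquad\nu'\ge(1-\delta)\nu\text{ outside }D,\qquad\nu'(D^0)\le\delta/m,\qquad\nu'\le(1+\delta)\nu\text{ outside }D^0.
\]
\end{lemma}

\paragraph{Truncation.}
Let $\gamma>0$ be small, $\kappa=\gamma^3$ and $\delta=\gamma^{10}$. A buyer who continues with utility $y$ pays at most $1$ in expectation for later items. Indeed, the later pages with all prices raised by $y$ form a mechanism that earns at least as much. Take a mechanism with revenue at least $1-\gamma$, and keep only the nonempty pages $1,\dots,T$ that are reached with probability at least $\gamma$. The revenue is still at least $1-2\gamma$.

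For $1\le t\le T+1$, let $A_t$ be the event $u_t<u_{t-1}+\Delta$. Let $\pi_t$ be the price of the better of the offers $(u_{t-1},P_{t-1})$ and $(u_t,P_t)$. Define
\[
h_t=\prob[A_t],\qquad w_t=\E[1+\pi_t;\,A_t].
\]

\begin{claim}
\label{cl:sums}
$\sum_th_t=O(\log(1/\gamma))$ and $\sum_tw_t=O(1/\gamma)$.
\end{claim}
\begin{proof}
Events $A_t$ of equal parity are independent, and with probability at least $\gamma$ none occurs for $t<T$. This gives the first bound. Let $A'_t\subseteq A_t$ be the event that the offer from page $t-1$ is at least as good as the offer from page $t$. By \eqref{eq:down}, $w_t\le3h_t+\E[P_{t-1};A'_t]$. Using independence and \eqref{eq:down} again,
\[
\gamma\E[P_{t-1};A'_t]\le\E[P_{t-1};A'_t,\tau\ge t-1]\le\E[\pi_t;\tau=t]+2\prob[\tau=t-1].
\]
The right side sums to at most $3$.
\end{proof}

Let $V_t(z)$ be the expected payment of a buyer who continues from page $t$ holding offer $z$, with $V_{T+1}=0$. Put $C_t=\E[V_t(Z_t)]$. We have $V_t(Z_t)\le P_t+1$, so $C_t\le3$. Moreover,
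\begin{equation}
\label{eq:value}
V_t(Z_t)-C_{t+1}=\E\big[(\pi_{t+1}-V_{t+1}(Z_{t+1}))\one_{A_{t+1}}\mid Z_t\big],
\qquad\E|V_t(Z_t)-C_{t+1}|\le3w_{t+1},
\end{equation}
where the inequality follows from the identity and \eqref{eq:down}. The quantities $h_t,w_t,V_t,C_t$ always refer to the truncated mechanism before any further change.

We now sparsify the pages independently, in the order $1,2,\dots$. Let $D_t$ be the set $D$ of page $t$. In the unchanged mechanism, define
\[
\Gamma_t=\E[(\pi_t-C_{t+1})^+;\ A_t,\ Z_t\in D_t].
\]

\begin{claim}
\label{cl:step}
Replacing page $t$ loses at most $2\Gamma_t+O(\delta)(w_t+w_{t+1}+1/m)$.
\end{claim}
\begin{proof}
Up to a term that does not depend on page $t$, the current revenue is $\int\psi\,d\nu$, where
\[
\psi(z)=\E\Big[\one_{\tau\ge t}\big((\pi_t-C_{t+1})\one_{A_t}+(V_t(z)-C_{t+1})(1-\one_{A_t})\big)\Bigm|Z_t=z\Big]\ge-3.
\]
By Lemma~\ref{lem:sparse}, the loss is at most $\delta\int|\psi|\,d\nu+\int_{D_t}\psi^+d\nu+3\delta/m$. We bound the two summands of $\psi$ separately and drop the factor $\one_{\tau\ge t}$. Page $t-1$ has already been replaced. Its new law is at most twice the old one outside its set $D^0$, and by \eqref{eq:down} that set contributes $O(\delta/m)$. With \eqref{eq:value} we obtain $\int|\psi|\,d\nu=O(w_t+w_{t+1}+1/m)$ and
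\[
\int_{D_t}\psi^+d\nu\le2\Gamma_t+\E[P_t+P_{t+1};\,A_{t+1},\,Z_t\in D_t]+O(\delta/m).
\]
Let $y$ be the largest utility in $D_t$. Since $\prob[u_t\ge y]\ge1-\delta$, we have $\prob[u_{t+1}<y+\Delta]\le2h_{t+1}$. By independence and \eqref{eq:down}, the middle term is at most $8\delta h_{t+1}$.
\end{proof}

\paragraph{Blocks.}
Inequality \eqref{eq:down} gives $\Gamma_t\le4\delta$, but we cannot afford this on every page. Let $\alpha_t$ be a median of $u_t$. We have $0\le\alpha_t\le2$, because $y\prob[u_t\ge y]\le\upricing(k)\le1$. If $h_t<1/4$, independence gives $\alpha_t\ge\alpha_{t-1}+\Delta$.

A \emph{block} is an interval of pages $[s,e]\subseteq[3,T-1]$ with $\sum_{t=s-1}^{e+1}w_t\le\kappa$ and $b-a\le\kappa$, where $a=\alpha_{s-2}$ and $b=\alpha_{e+1}$. For $s-1\le t\le e$, independence and \eqref{eq:value} give
\begin{equation}
\label{eq:block}
\prob[u_t<a]\le2h_t,\quad\prob[u_t>b]\le2h_{t+1},\quad|C_{t+1}-C_s|\le3\kappa,\quad(e-s+1)\Delta\le\kappa.
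\end{equation}

All but $O(\gamma^{-7})$ pages can be covered by $O(\gamma^{-7})$ disjoint blocks. To see this, mark the $O(1/(\gamma\kappa))$ indices where $\lfloor\sum_{i\le t}w_i/\kappa\rfloor$ changes. Between two marks the medians increase, so $\lfloor\alpha_t/\kappa\rfloor$ changes at most $2/\kappa$ times. Mark these indices too. After discarding the pages within distance $2$ of a mark or of an end of the menu, the remaining runs are blocks.

Within a block, call an item \emph{expensive} if its price is at least $C_s+\gamma$. Let $Y_t$ and $Q_t$ be the utility and price of the best expensive offer on page $t$. Here we do not reset negative utilities, and $Y_t=-\infty$ if there is no such offer. Put $X_t=\E[Q_t;\,Y_t\ge a]$. The block is \emph{rich} if $\sum_{t=s}^eX_t\ge12/\gamma$.

\begin{claim}
\label{cl:poor}
For $s<t\le e$, we have $\Gamma_t\le2\gamma h_t+8\delta h_{t-1}+\delta X_{t-1}+4\delta X_t/\gamma$.
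\end{claim}
\begin{proof}
By \eqref{eq:down} and \eqref{eq:block}, outcomes with $\pi_t<C_s+\gamma$ contribute at most $2\gamma h_t$, and outcomes with $u_{t-1}<a$ contribute at most $8\delta h_{t-1}$. In all other outcomes, $\pi_t$ is the price of an expensive offer with utility at least $a$. Such offers from page $t-1$ contribute at most $\delta X_{t-1}$.

Such offers from page $t$ contribute only if $D_t$ contains all offers with utility below $a$. If $\prob[Y_t\ge a]\le1/2$, then the non-expensive offers all lie in $D_t$ with probability at most $2\delta$. They are independent of the expensive ones, so the contribution is at most $2\delta X_t$. Otherwise $X_t\ge\gamma/2$, and by \eqref{eq:down} the contribution is at most $2\delta\le4\delta X_t/\gamma$.
\end{proof}

\begin{claim}
\label{cl:rich}
Suppose that the pages before a rich block $[s,e]$ have been sparsified. Then the rest of the menu can be replaced by pages with $O(\delta^{-3}\log\log m)$ prices each, at a loss of $O(\gamma)$.
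\end{claim}
\begin{proof}
Let $S$ be the current probability of reaching page $s$. By \eqref{eq:down}, \eqref{eq:value} and Lemma~\ref{lem:sparse}, buyers who reach it contribute at most $SC_s+O(\gamma)$ to the revenue.

Delete the pages after $e$. On each page of the block, sparsify the expensive items and the other items separately and independently. An event that depends on two pages and had probability $q$ now has probability at most $(1+\delta)^4q+4\delta/m$. By \eqref{eq:block}, with probability $1-O(\gamma)$,
\begin{equation}
\label{eq:orderly}
u_t\ge u_{t-1}+\Delta\ \text{ for all }s\le t\le e,\qquad u_t\le b\ \text{ for all }s-1\le t\le e.
\end{equation}
Each $X_t$ keeps at least half of its value. Indeed, if $\prob[Y_t\ge a]\le1-\delta$, this event is disjoint from the set $D$ of the expensive items, up to a null set. Otherwise $X_t\ge\gamma/2$, and that set contributes at most $2\delta$.

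Now discount the expensive items on page $t$ by $2\kappa+\min\{\eta_t,\gamma/4\}$, where the $\eta_t$ are independent exponential variables with mean $\Delta/\gamma$. Each discounted price is at least $C_s$ and at least half of the old price. Write $\tilde u_t\ge u_t$ for the new utilities. We rule out two kinds of events.

For $s\le t<e$, let $I_t$ be the event that $\tau=t+1$, the best offer on page $t$ is expensive, and $\tilde u_t\le\tilde u_{t+1}$. Ignore the caps $\gamma/4$ for a moment, and fix all randomness except $\eta_t$. The event $\tau=t+1$ is increasing in $\eta_t$, and $I_t$ confines $\eta_t$ to an interval of length $\Delta$. Memorylessness gives $\prob[I_t]\le\gamma\prob[\tau=t+1]$. By \eqref{eq:block}, some cap is exceeded with probability at most $(e-s+1)\exp(-\gamma^2/(4\Delta))\le4\kappa/\gamma^2$. Hence $\prob[\bigcup_tI_t]\le5\gamma$ with the caps in place.

Let $W$ be the event that the buyer sees page $e$ and $\tilde u_t\le b$ for all $s-1\le t\le e$. Let $W_t\supseteq W$ be the event that she reaches page $t$ and that all offers on pages $s-1,\dots,e$, except possibly the expensive ones on page $t$, have utility at most $b$. This event is independent of $(Y_t,Q_t)$, taken before the discount. If $W_t$ occurs and $Y_t\ge a$, she buys that offer, since $a+2\kappa>b$. Therefore $1\ge\prob[W]\sum_tX_t/4$, and richness gives $\prob[W]\le\gamma$.

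Consider a buyer who reaches page $s$, satisfies \eqref{eq:orderly}, and avoids $W$ and all $I_t$. If she stops at a page $t+1<e$, then $\tilde u_t>u_t$. So the best offer on page $t$ is expensive, and she buys it because $I_t$ fails. Otherwise she sees page $e$. As $W$ fails, she sees an offer with utility above $b$, and all such offers are expensive. In both cases she pays at least $C_s$. The new pages thus collect at least $(S-O(\gamma))C_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Sparsify all pages before the first rich block, or all pages if no block is rich. Use $\Gamma_t\le4\delta$ for pages outside blocks and for the first page of each block, and use Claim~\ref{cl:poor} for the other pages. By Claims~\ref{cl:sums} and~\ref{cl:step}, the total loss is
\[
O\big(\gamma\log(1/\gamma)+\delta\gamma^{-9}\big)=O(\gamma\log(1/\gamma)).
\]
If there is a rich block, Claim~\ref{cl:rich} handles the rest of the menu. It remains to take $\gamma$ to be a small constant multiple of $\eps^2$.
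\end{proof}

\section{Open problems}

We have not determined the best constants. The worst-case ratio for three prices per page lies between $3/2$ and the constant of~\cite{GT}. The worst-case ratio for $r$ prices decreases to a limit that is at least $1.09$, and it would be interesting to find this limit.

Our instances use irregular distributions and very large pages. We do not know whether a number of prices that depends only on $\eps$ suffices for regular distributions.

\appendix
\section{Proof of the Sparsification Lemma}
\label{app:sparse}

Let the prices be $p_1\le\dots\le p_n$. Put $K=\lceil\delta^{-2}\rceil$ and $L=\ln(2m/\delta)$. Let $e^{-\lambda_i(z)}$ be the probability that the offer of item $i$ lies below $z$. Then $\lambda_1\ge\dots\ge\lambda_n$, and each $\lambda_i$ is nonincreasing in $z$. Since offers have no atoms, every nonempty sum of these functions takes all positive values.

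Let $\Lambda=\sum_i\lambda_i$, $D=\{\Lambda>\ln(1/\delta)\}$ and $D^0=\{\Lambda>L\}$. Then $\nu(D)=\delta$ and $\nu(D^0)=e^{-L}$. If $n\le4K$, we keep the page. Assume from now on that $n>4K$.

\paragraph{A Polytope.}
Let $\ell=\max\{K,\lfloor n/(KL)\rfloor\}\le n/4$ and $\phi(i)=\min\{i,n-i\}$. The \emph{checkpoints} are $1,\dots,K$, the indices $n-K,\dots,n$, the index $n-\ell$, and the terms up to $n-\ell$ of the sequence
\[
i_0=\ell,\qquad i_{j+1}=i_j+1+\Big\lfloor\frac{\phi(i_j)-K}{2K}\Big\rfloor.
\]
Each step has length between $\phi(i_j)/(4K)$ and $\phi(i_j)/K$, so there are $O(K\log(KL))$ checkpoints.

For $x\in\mathbb R^n_{\ge0}$, write $\bar x_i=\sum_{j\le i}x_j$. Let $B=\sum_{K<i\le\ell}\lambda_i$ and $B_x=\sum_{K<i\le\ell}x_i\lambda_i$. If $\ell>K$, choose \emph{grid offers} at which $B$ takes the values $\frac1K(1+\frac1{3K})^j$ for $j=0,1,\dots$, up to the first value above $L$. Consider the polytope of all $x\ge0$ with
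\[
\bar x_i=i+\phi(i)/K\ \text{ at all checkpoints},\qquad B_x=(1+1/K)B\ \text{ at all grid offers}.
\]
It contains the point $x^0$ defined by $\bar x^0_i=i+\phi(i)/K$ for all $i$, which has $|x^0_i-1|\le1/K$. There are $O(K\log(KL))$ equations, so every vertex has at most that many nonzero coordinates. Let $x$ be a random vertex with mean $x^0$. Monotonicity between grid offers gives
\begin{equation}
\label{eq:grid}
\frac B{2K}-\frac2K\le B_x-B\le\frac{2B}K+\frac2K\qquad\text{wherever }B\le L.
\end{equation}

\paragraph{Rounding.}
We use systematic sampling~\cite{Madow}. Draw $I$ uniformly from $[K]$ and $U$ uniformly from $[0,1)$, independently of each other and of $x$. Let $R_0=0$, let $R_i=i+\one_{i\ge I}$ for $1\le i\le K$, and let $R_i=\lfloor\bar x_i+U\rfloor$ for $i\ge K$. The two definitions agree at $K$, and $R_n=n$.

The new page has $n_i=R_i-R_{i-1}$ items at price $p_i$. We have $\E[n_i]=x^0_i$, and $n_i=0$ whenever $x_i=0$. So the page has $O(K\log(KL))=O(\delta^{-3}\log\log m)$ distinct prices. Put $\Lambda'=\sum_in_i\lambda_i$.

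\begin{claim}
\label{cl:lambda}
Wherever $\Lambda\le L$, we have $-5/K\le\Lambda'-\Lambda\le\lambda_I+O((1+\Lambda)/K)$.
\end{claim}
\begin{proof}
Let $d_i=\lambda_i-\lambda_{i+1}\ge0$, with $\lambda_{n+1}=0$. Then $\Lambda=\sum_iid_i$ and $\Lambda'-\Lambda=\sum_i(R_i-i)d_i$. The terms with $i\le K$ sum to a number in $[0,\lambda_I]$.

Let $\chi=(\ell-K)/(2K)$. For $K<i\le\ell$, the number $R_i-i$ exceeds $\sum_{K<j\le i}(x_j-1)$ by an amount in $[0,2]$. Also
\[
\sum_{K<i\le\ell}d_i\sum_{K<j\le i}(x_j-1)=B_x-B-2\chi\lambda_{\ell+1}.
\]
We have $B\ge(\ell-K)\lambda_{\ell+1}$ and $\lambda_{K+1}\le\Lambda/K$. By \eqref{eq:grid}, the terms with $K<i\le\ell$ therefore sum to at least $-\chi\lambda_{\ell+1}-2/K$ and at most $O((1+\Lambda)/K)$.

For $i>\ell$, the next checkpoint is at most $i+O(i/K)$, so $R_i-i\le O(i/K)$. This proves the upper bound. For the lower bound, we have shown that
\[
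\Lambda'-\Lambda\ge-\frac2K+\sum_{i>\ell}(R_i-i-\chi)d_i.
\]
If $\ell<i\le n-\ell$ and $i_j\le i<i_{j+1}$, then
\[
\bar x_i-i\ge\frac{\phi(i_j)}K-\frac{\phi(i_j)-K}{2K}\ge1+\chi,
\]
so the $i$-th term is nonnegative. If $i>n-\ell$ and $\ell=K$, then $i$ is a checkpoint and $\chi=0$, so the term is again nonnegative. If $i>n-\ell$ and $\ell>K$, then $R_i-i-\chi\ge-2\ell\ge-3i/(KL)$. These last terms sum to at least $-3\Lambda/(KL)\ge-3/K$.
\end{proof}

At an offer $z=(p,\xi)$, the densities of $\nu$ and $\nu'$ with respect to $d\xi$ are
\[
\sum_{i:\,p_i=p}e^{-\Lambda(z)}\qquad\text{and}\qquad\sum_{i:\,p_i=p}\E\big[n_ie^{-\Lambda'(z)}\big].
\]
Outside $D^0$, Claim~\ref{cl:lambda} bounds the ratio of the second to the first by $(1+1/K)e^{5/K}\le1+\delta$. Applied at an offer with $\Lambda=L$, it gives $\nu'(D^0)\le e^{-L+5/K}\le\delta/m$.

Finally, $\E[n_i\lambda_I]\le2\Lambda/K$, because $n_i\le2$ for $i\le K$ and $n_i$ is independent of $I$ for $i>K$. Using $e^{-\lambda_I}\ge1-\lambda_I$, we see that outside $D$ the ratio is at least $1-O(\ln(1/\delta)/K)\ge1-\delta$. This proves Lemma~\ref{lem:sparse}. \qed

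\end{document}
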